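\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Se}{\mathscr{S}_e}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{\LARGE \bf On the Decidability Boundary of Supervisor Fortification Against Covert Actuator Attackers Under Observer-Based Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies supervisor fortification, the replacement of a supervisor by a control equivalent one that no covert actuator attacker can damage, when attacks are detected by the observer of the unattacked closed-loop system. The attacker reads the control commands and must never be detected. For every choice of the events that the two parties control and observe, we determine whether the existence of a fortified supervisor is decidable. It is undecidable exactly when some attackable event is hidden from the supervisor and at least two events, not all attackable, are observed by the supervisor but hidden from the attacker. Three events suffice, and the existence of a resilient nonblocking supervisor is undecidable as well. We then let the defender draw a control equivalent supervisor from a distribution known to the attacker. For arbitrary control and attack constraints, the infimum of the probability that an almost surely covert attacker can inflict damage is either $0$ or $1$, and deciding which is 3EXPTIME-complete. If it is $0$, any positive bound is met by a computable finite-state randomized supervisor. Whether the infimum is attained is undecidable.
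\end{abstract}

\section{Introduction}

An adversary who rewrites the commands of a networked supervisor can steer the plant into damage. Detection followed by a shutdown is a remedy only if the adversary lets itself be detected, and a covert adversary does not. The defender therefore needs one supervisor that withstands all covert attackers. The first question about such a supervisor is whether its existence can be decided at all.

Su \cite{Su20} proved decidability for a class of covert sensor attacks. For actuator attacks, Zhu, Lin and Su \cite{ZLS} proposed replacing an insecure supervisor by one with the same closed-loop behavior, and Lin, Zhu and Su \cite{LZS} formulated the general resilient synthesis problem. Both works search among supervisors of bounded size. Tai, Lin and Su \cite{TLS}, whose paper is our starting point, record the decidability question for actuator attacks as open and settle one case. They decide the existence of a fortified supervisor in triply exponential time, provided that the attacker observes every event it can attack.

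In \cite{TLS}, an alarm is raised only when the supervisor observes an event that is missing from its current command. The attacker reads this command, so it knows which events would expose it. Remark III.2 of \cite{TLS} mentions the alternative used in \cite{ZLS,LS,TLZS}: raise the alarm as soon as the observations become impossible without an attack. This \emph{observer-based monitor} is the strongest monitor without false alarms. For it, the procedure of \cite{TLS} remains sound but is incomplete.

Two difficulties arise. Firstly, the attacker may be unable to tell whether an attack would expose it. The supervisor can exploit this by issuing the same commands along two histories, one where the attack succeeds and one where it is detected. The set of covert attacks thus depends on the supervisor being designed. Secondly, adjusting the commands of one history to protect another may leave the first one unprotected. The resulting chains of dependencies have no bound on their length.

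Our contributions are as follows. Unless stated otherwise, they concern the observer-based monitor and attackers that, as in \cite{TLS}, read the commands and stay covert at all times.
\begin{enumerate}[1)]
\item We classify all control and attack constraints by the decidability of fortification (Theorem VI.1). Undecidability occurs with three events, only one of them controllable, even if the attacker observes nothing but the commands.
\item We answer the decidability question for resilient synthesis negatively in two established formulations: with the observer-based monitor (Corollary VI.1), and in the model of \cite{LZS}, which has the monitor of \cite{TLS} but requires covertness only until damage occurs (Corollary VI.2).
\item We show that decidability returns, for all constraints, if the supervisor may randomize and an arbitrarily small probability of damage is tolerated. The optimal probability is $0$ or $1$ (Theorem V.1), and determining it is 3EXPTIME-complete (Theorem V.2). Decidability extends to finite-state models of sensor-actuator attacks and to nonblocking and range-control requirements (Theorem V.3).
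\end{enumerate}

The third result passes through attackers that do not know the supervisor, and its algorithm has several close precedents. The description of all control equivalent supervisors, and the scheme of first collecting damage strings and then pruning commands, are from \cite{TLS}. Attackers that are covert against a whole family of supervisors are synthesized in \cite{TLZS}. Cui, Ma, Giua and Yin \cite{CMGY} enforce opacity against a passive intruder who reads the commands of an unknown supervisor, using a safety game on the supervisor's estimate of the intruder's estimate. Our Procedure 2 has the same form. Small random perturbations of a deterministic strategy were used to minimize disclosure in Markov decision processes by B\'erard, Haddad and Lefaucheux \cite{BHL}. What we add is the equivalence between a secret supervisor and a public distribution against active attackers, and a matching lower bound.

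The reductions also use known devices. Constraints between indistinguishable histories encode computations in \cite{PR,BMP}, recording the history makes a computation reversible \cite{Ben}, and counters serve as yardsticks in \cite{Sto}. The particular obstacle here is that control equivalence fixes the closed-loop behavior. The computation has to be carried by command bits that have no effect on the unattacked plant.

Section II collects preliminaries, Section III formulates the problems, and Section IV outlines the method. Section V treats fortification with arbitrarily small risk, and Section VI treats exact fortification. Section VII concludes. One example accompanies the development, and the longer proofs are in the appendices.

\section{Preliminaries}

We write $\varepsilon$ for the empty string, $s\le t$ if $s$ is a prefix of $t$, $\overline L$ for the prefix closure of $L$, and $P_{\Sigma'}$ for the projection that erases all symbols outside $\Sigma'$. Automata are finite and deterministic unless stated otherwise. Their partial transition functions are extended to strings and to sets of states. The closed and marked behaviors of $G$ are $L(G)$ and $L_m(G)$.

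A control constraint on an alphabet $\Sigma$ consists of the controllable events $\Sigma_c$ and the observable events $\Sigma_o\ne\varnothing$, with complements $\Sigma_{uc}$ and $\Sigma_{uo}$. Put $P_o=P_{\Sigma_o}$. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. A \emph{supervisor} is a map $V:\Sigma_o^*\to\Gamma$. It is \emph{finite-state} if a finite Moore machine computes it. The language $L(V/G)$ contains $\varepsilon$, and contains $s\sigma$ iff $s\in L(V/G)$, $s\sigma\in L(G)$ and $\sigma\in V(P_o(s))$.

We use three classical results.

\textbf{Fact II.1 \cite{Rab,Tho}:} Regard a supervisor as a $\Gamma$-labeling of the tree $\Sigma_o^*$. A sentence of monadic second-order logic (MSO) about such labelings can be translated into a nondeterministic parity tree automaton. Emptiness of these automata is decidable, and a finite-state labeling can be computed in every nonempty language that they accept.

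\textbf{Fact II.2 \cite{Min,Rog}:} Consider deterministic two-counter machines started with both counters zero. No algorithm terminates on all such machines, answers yes on those that halt and accept, and answers no on those that halt and reject.

\textbf{Fact II.3 \cite{CKS}:} 3EXPTIME is the class of languages accepted by alternating Turing machines in space $2^{2^{\mathrm{poly}(n)}}$.

\section{Component Models and Problem Formulation}

\subsection{Component models}

An \emph{architecture} is a tuple $(\Sigma,\Sigma_c,\Sigma_o,\Sigma_{c,a},\Sigma_{o,a})$. The attacker overrides the commands on the \emph{attackable} events $\Sigma_{c,a}\subseteq\Sigma_c$, and it observes the commands and the events in $\Sigma_{o,a}\subseteq\Sigma$. No other inclusion is assumed. Put $\Delta=\Sigma\cup\Gamma$, $\Delta_a=\Sigma_{o,a}\cup\Gamma$ and $P_a=P_{\Delta_a}$.

\subsubsection{Plant and supervisors}
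We are given a plant $G=(Q,\Sigma,\xi,q^{init},Q_d)$, whose marked states are the damage states, and a finite-state supervisor $S$. Let $K=L(S/G)$ and $O=P_o(K)$. We assume $K\cap L_m(G)=\varnothing$, since otherwise damage needs no attack. The set of \emph{control equivalent} supervisors is $\Se=\{V\mid L(V/G)=K\}$. For $w\in O$, let $K_w=\{s\in K\mid P_o(s)=w\}$ and
\begin{align*}
En(w)&=\{\sigma\mid(\exists s\in K_w)\ s\sigma\in K\},\\
Dis(w)&=\{\sigma\mid(\exists s\in K_w)\ s\sigma\in L(G)-K\},\\
C(w)&=\{\gamma\in\Gamma\mid En(w)\subseteq\gamma,\ \gamma\cap Dis(w)=\varnothing\}.
\end{align*}
Let $B$ be the observer of $S/G$, so that $L(B)=O$. The set $C(w)$ depends only on the state $\beta$ that $B$ reaches on $w$, and we also write it as $C(\beta)$.

\subsubsection{Runs and monitor}
A \emph{run} is a string $r\in\overline{(\Gamma\Sigma_{uo}^*\Sigma_o)^*}$ such that:
\begin{itemize}
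\item its \emph{plant string} $P_\Sigma(r)$ belongs to $L(G)$;
\item every event in $r$ is attackable or belongs to the latest preceding command;
\item if $r'\gamma\le r$ with $\gamma\in\Gamma$, then $P_o(r')\in O$ and $\gamma\in C(P_o(r'))$.
\end{itemize}
The \emph{view} of $r$ is $P_a(r)$. A run is \emph{damaging} if its plant string is in $L_m(G)$. It is \emph{alarmed} if $P_o(r)\notin O$, in which case it has no extension.

The set $\R$ of all runs is generated by an automaton $\mathcal P=(Q_{\mathcal P},\Delta,\eta,q_0)$ of exponential size. A state of $\mathcal P$ records the plant state, the state of $B$ or an alarm flag, and the command in force, if any. For $V\in\Se$, let $\R(V)$ be the set of runs $r$ such that $r'\gamma\le r$ with $\gamma\in\Gamma$ implies $\gamma=V(P_o(r'))$.

\subsubsection{Actuator attacker}
An \emph{attacker} is a map $A:\Delta_a^*\to2^{\Sigma_{c,a}}$ that selects the enabled attackable events at each view. Let $\R(A)$ be the set of runs $r$ such that $r'\sigma\le r$ with $\sigma\in\Sigma_{c,a}$ implies $\sigma\in A(P_a(r'))$. The closed-loop behavior under attack is $\R(V,A)=\R(V)\cap\R(A)$.

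The first part of the next lemma restates the characterization in Section V of \cite{TLS}.

\textbf{Lemma III.1:} 1) $V\in\Se$ iff $V(w)\in C(w)$ for all $w\in O$. 2) $\R=\bigcup_{V\in\Se}\R(V)$. 3) A run without attackable events has its plant string in $K$, and is therefore not alarmed.

\emph{Proof:} The condition in 1) says that, for $s\in K$ and $s\sigma\in L(G)$, we have $\sigma\in V(P_o(s))$ iff $s\sigma\in K$. By induction on length, this is equivalent to $L(V/G)=K$. For 2), the commands of a run are issued at distinct observations, so $S$ can be modified to issue them. For 3), a non-attackable event that follows $s\in K$ in a run belongs to a command in $C(P_o(s))$, and hence is not in $Dis(P_o(s))$. \done

\subsection{Problem formulation}

\textbf{Definition III.1 (Covertness and damage):} An attacker $A$ is \emph{covert} against $V$ if $\R(V,A)$ contains no alarmed run. It is \emph{damage-reachable} against $V$ if $\R(V,A)$ contains a damaging run.

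\textbf{Definition III.2 (Fortification):} A supervisor is \emph{resilient} if no attacker is both covert and damage-reachable against it. It is \emph{fortified} if it is resilient and belongs to $\Se$.

For a supervisor outside $\Se$, resilience refers to the monitor built from its own closed-loop behavior. Apart from the monitor, these are the notions of \cite{TLS}. Lemma V.1 shows that restricting to finite-state attackers, as is done there, changes nothing.

By Lemma III.1, $\Se$ is a product of finite sets, and hence is compact. For every run $r$, the set $[r]=\{V\in\Se\mid r\in\R(V)\}$ is open. All events whose probabilities we take are open.

\textbf{Definition III.3 (Risk):} A \emph{randomized supervisor} is a Borel probability measure $\mu$ on $\Se$. An attacker is \emph{$\mu$-covert} if it is covert against $\mu$-almost every $V$. We define $\risk(\mu)$ as the probability of drawing a supervisor against which some $\mu$-covert attacker is damage-reachable. The \emph{optimal risk} is $\inf_\mu\risk(\mu)$.

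The attacker may thus depend on $\mu$. No probabilities are attached to the plant, and every outcome of the draw preserves $K$. A fortified supervisor is the same as a point mass of risk $0$.

\textbf{Problem 1:} Given $G$ and $S$, determine whether a finite-state fortified supervisor exists.

\textbf{Problem 2:} Given an architecture, $G$ and $S$, determine whether the optimal risk is $0$.

\textbf{Example III.1} Let $\Sigma_o=\{h_1,h_2,h_3,z\}$, $\Sigma_c=\Sigma_{uo}=\{a,b,c\}$ and $\Sigma_{c,a}=\Sigma_{o,a}=\{a,b\}$. Let
\[
L(G)=\overline{\{h_1c,\ h_3c,\ h_1a,\ h_2az,\ h_2b,\ h_3bz\}}
\]
and $L_m(G)=\{h_1a,h_2b\}$. Write $\gamma_0=\Sigma_{uc}$ and $\gamma_c=\Sigma_{uc}\cup\{c\}$. The supervisor $S$ issues $\gamma_c$ after $h_1$ and $\gamma_0$ otherwise, so any occurrence of $z$ raises the alarm.

Every $V\in\Se$ enables $c$ after $h_1$ and disables it after $h_3$. After $h_2$ it has a choice. If $c\notin V(h_2)$, the attacker covertly inflicts damage by enabling $a$ when the second command contains $c$. If $c\in V(h_2)$, it does the same with $b$. Hence no fortified supervisor exists. If $h_3c$ is removed from the plant, then issuing $\gamma_c$ after every $h_i$ gives a fortified supervisor, although none exists under the monitor of \cite{TLS}.

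\section{Main idea of the solution methodology}

In Example III.1, protecting $h_1$ forces its command onto $h_2$, and protecting $h_2$ then forces that command onto $h_3$, where it is not allowed. Section VI replaces this chain of three histories by the computation of a counter machine. Each step only turns ones into zeros, so the chain survives even if the attacker can block one of the two events that spell the configurations.

Randomization cuts the chain after its first link. To deter an attack after $h_1$, it suffices that $h_2$ receives the same command with a small probability, and the attack that this opens after $h_2$ is equally unlikely. More generally, a rarely used decoy forces the attacker to be covert against all of $\Se$. This requirement no longer depends on the supervisor being designed, and Section V turns it into a finite game.

\section{Fortification with arbitrarily small risk}

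\subsection{A zero-one law}

\textbf{Definition V.1:} An attacker is \emph{universally covert} if it is covert against every $V\in\Se$. A supervisor $V\in\Se$ is \emph{secretly fortified} if no universally covert attacker is damage-reachable against it.

By Lemma III.1, $A$ is universally covert iff $\R(A)$ contains no alarmed run. For a run $r$, define
\[
A_r(v)=\{\sigma\in\Sigma_{c,a}\mid(\exists r')\ r'\sigma\le r,\ P_a(r')=v\}.
\]
This finite-state attacker enables only what $r$ needs, as in the infimal observable superlanguage of \cite{RW}. Let $\D$ be the set of damaging runs $r$ for which $A_r$ is universally covert.

\textbf{Lemma V.1:} We have $r\in\R(A_r)$, and $r\in\R(A)$ implies $\R(A_r)\subseteq\R(A)$. Consequently, $V\in\Se$ is secretly fortified iff $\R(V)\cap\D=\varnothing$.

\emph{Proof:} A run $r$ belongs to $\R(A)$ iff $A_r(v)\subseteq A(v)$ for all $v$. This gives the first sentence. A universally covert attacker that allows a damaging run $r$ can therefore be replaced by $A_r$, which gives the second. \done

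For $V\in\Se$ and $0<\rho<1$, define $\mu_{V,\rho}$ as follows. With probability $1-\rho$, use $V$. With probability $\rho$, draw the command at each $w\in O$ independently and uniformly from $C(w)$, and use $\Sigma$ outside $O$. If $V$ is finite-state, this can be implemented with $V$, the observer $B$ and a source of random choices.

\textbf{Theorem V.1:} For every architecture, $G$ and $S$, exactly one of the following holds.
\begin{enumerate}[1)]
\item Some $V\in\Se$ is secretly fortified. Then $\risk(\mu_{V,\rho})\le\rho$ for all $0<\rho<1$, so the optimal risk is $0$.
\item There are finitely many universally covert attackers such that, against each $V\in\Se$, one of them is damage-reachable. Then every randomized supervisor has risk $1$. If $\Sigma_{c,a}\subseteq\Sigma_{o,a}$, a single attacker suffices.
\end{enumerate}

\emph{Proof:} See Appendix A. \done

\textbf{Remark V.1:} The first alternative relies on the attacker accepting no probability of detection. An attacker that can damage $V$ fails to be covert with positive probability, but we claim no lower bound on this probability that is uniform over attackers. Corollary VI.1 shows that undecidability returns when the two parties have the same tolerance.

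\subsection{Universally covert damage strings identification}

For $Y\subseteq Q_{\mathcal P}$ and $\alpha\subseteq\Sigma_{c,a}$, let $U(Y,\alpha)$ be the set of states reachable from $Y$ by strings over $\Delta-\Delta_a$ whose attackable events all lie in $\alpha$.

\noindent\textbf{Procedure 1:}
\begin{enumerate}[1.]
\item Compute the set $F$ of states of $\mathcal P$ from which an alarm state is reachable by a possibly empty string without attackable events.
\item Build an automaton $H_0$ with states $(q,Y,\alpha)$ and initial state $(q_0,\{q_0\},\varnothing)$. Mark the states in which $q$ is a damage state. If $\eta(q,\delta)=q'$, put $\alpha'=\alpha\cup(\{\delta\}\cap\Sigma_{c,a})$ and let $\delta$ lead from $(q,Y,\alpha)$ to
\[
\begin{cases}
(q',Y,\alpha')&\text{if }\delta\notin\Delta_a,\\
(q',\eta(U(Y,\alpha'),\delta),\varnothing)&\text{if }\delta\in\Delta_a.
\end{cases}
\]
\item Keep a transition labeled by an attackable event only if
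\begin{equation}\label{eq:test}
(\forall\sigma\in\alpha')\quad \eta(U(Y,\alpha'),\sigma)\cap F=\varnothing.
\end{equation}
\item Output the resulting automaton $H$, with transition function $\zeta$.
\end{enumerate}
The component $\alpha$ collects the events that $A_r$ must enable at the current view. Tracking $A_r$ in place of a supremal attacker is what removes the assumption $\Sigma_{c,a}\subseteq\Sigma_{o,a}$.

\textbf{Proposition V.1:} $L(H)$ is the set of runs $r$ for which $A_r$ is universally covert. In particular, $L_m(H)=\D$.

\emph{Proof:} See Appendix B. \done

\textbf{Example V.1} In Example III.1, the damaging runs of $S$ are $\gamma_0h_1\gamma_ca$ and $\gamma_0h_2\gamma_0b$. An attacker that allows the first also allows the alarmed run $\gamma_0h_2\gamma_caz$. One that allows the second also allows $\gamma_0h_3\gamma_0bz$. Hence $S$ is secretly fortified, and the optimal risk is $0$.

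\subsection{Synthesis and complexity}

\noindent\textbf{Procedure 2:}
\begin{enumerate}[1.]
\item A \emph{position} is a pair $(\beta,Z)$, where $\beta$ is a state of $B$ and $Z$ is a set of states of $H$. The initial position consists of the initial state of $B$ and the singleton of the initial state of $H$.
\item For $\gamma\in C(\beta)$, let $Z_\gamma$ be the set of states reached from $Z$ by strings in $\gamma\Sigma_{uo}^*$. Call $\gamma$ \emph{safe} if $Z\cup Z_\gamma$ contains no marked state. Its \emph{successors} are the positions $(\beta',\zeta(Z_\gamma,\sigma))$ such that $\sigma\in\Sigma_o$ leads from $\beta$ to $\beta'$ in $B$.
\item Repeatedly delete every position that has no safe command all of whose successors are undeleted.
\item If the initial position is deleted, report failure. Otherwise select such a command at each remaining position and output the resulting Moore machine, with output $\Sigma$ outside $O$.
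\end{enumerate}

\textbf{Proposition V.2:} Procedure 2 outputs a finite-state secretly fortified supervisor if any secretly fortified supervisor exists, and reports failure otherwise.

\emph{Proof:} Let $V\in\Se$ and $w\in O$, and let $(\beta,Z)$ be reached by playing the commands of $V$ along $w$. By induction on $w$, the set $Z\cup Z_{V(w)}$ consists of the states reached by the runs $r\in\R(V)\cap L(H)$ with $P_o(r)=w$. No run in $L(H)$ is alarmed, since $r\in\R(A_r)$. By Lemma V.1 and Proposition V.1, $V$ is therefore secretly fortified iff it always plays safe commands. By induction on the deletions, no position visited by such a $V$ is deleted. Conversely, the output of Step 4 is in $\Se$ and always plays safe commands. \done

\textbf{Theorem V.2:} Problem 2 is 3EXPTIME-complete. Hardness holds for one fixed architecture with $\Sigma_{c,a}\subseteq\Sigma_{o,a}$.

\emph{Proof:} The automaton $\mathcal P$ has exponential size, $H$ has doubly exponential size, and there are triply exponentially many positions. Membership follows from Theorem V.1 and Proposition V.2. For hardness, see Appendix C. \done

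\textbf{Remark V.2:} The three exponentials are the monitor's estimate of the plant, the attacker's estimate of the monitor, and the supervisor's estimate of the attacker. The lower bound uses all three. It makes no assertion about the monitor of \cite{TLS}.

\emph{Discussion:} Decidability needs little of the specific setup. Define a \emph{loop model} to be an automaton over any finite alphabet $\Delta\supseteq\Sigma_o\cup\Gamma$, with alarm states and damage states, whose language projects on $\Sigma_o\cup\Gamma$ into $\overline{(\Gamma\Sigma_o)^*}$. Here $\Sigma_o$ is the set of messages that reach the supervisor. The attacker controls a given subset of $\Delta-\Gamma$ and observes a given subset $\Delta_a$ of $\Delta$. Given a nonempty set $\mathscr S$ of admissible supervisors, the runs are the strings of the model whose commands follow some $V\in\mathscr S$. Risk is defined as before, for measures concentrated on a Borel subset of $\mathscr S$.

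\textbf{Theorem V.3:} For a loop model and a nonempty set $\mathscr S$ given by an MSO sentence, the optimal risk is $0$ or $1$, and it is decidable which.

\emph{Proof:} See Appendix D. \done

The sensor-actuator attacks of \cite{TLZS}, with the supervisor-independent monitor used there, form loop models, whether or not the attacker reads the commands. Nonblockingness, and requirements $K_1\subseteq L(V/G)\subseteq K_2$ with $K_1$ and $K_2$ regular, are MSO-definable. In this generality we do not claim that the randomized supervisors are finite-state.

\section{Exact fortification}

Let $\Sigma_h=\Sigma_o-\Sigma_{o,a}$ be the set of events that the supervisor observes and the attacker does not. Consider three conditions:
\begin{enumerate}[(U1)]
\item $\Sigma_{c,a}\not\subseteq\Sigma_o$;
\item $|\Sigma_h|\ge2$;
\item $\Sigma_h\not\subseteq\Sigma_{c,a}$.
\end{enumerate}

\subsection{Write-once computations}

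A relation between binary words of equal length is \emph{regular} if a finite automaton that reads both words in parallel recognizes it. We consider counter machines whose first step exists and does not halt. Fact II.2 is unaffected by this convention.

\textbf{Lemma VI.1:} From such a machine $M$ one can compute regular sets $I,J\subseteq\{0,1\}^+$ and a regular relation $\to$ on $\{0,1\}^+$ with the following properties.
\begin{enumerate}[(W1)]
\item If $x\to y$, then $y$ is obtained from $x$ by changing at least one $1$ to $0$ and nothing else.
\item Every word has at most one predecessor, and the words of $I$ have none.
\item Some word of $I$ has a successor. Neither the words of $I$ nor their successors belong to $J$.
\item If $M$ rejects, some word of $J$ is reachable from $I$.
\item If $M$ accepts, the set $W\supseteq I$ of words reachable from $I$ is regular and disjoint from $J$.
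\end{enumerate}

\emph{Proof:} See Appendix E. \done

\subsection{Undecidable architectures}

Assume (U1)--(U3). Choose $e\in\Sigma_{c,a}-\Sigma_o$ and two distinct events of $\Sigma_h$, written $0$ and $1$, such that $0$ is not attackable. The plant will use no other event. For $x,y\in\{0,1\}^n$ with $n\ge1$, let
\[
o(x)=11x_1\,11x_2\cdots11x_n\,00.
\]
The \emph{slot} of an occurrence of $e$ is the number of observable events before it. Let $\langle x,y\rangle$ be the string $o(x)$ with one $e$ inserted in slot $3(i-1)+y_i$ for each $i=1,\dots,n$. The supervisor thus reads $x$, while the timing of the attacks spells $y$. Define the regular languages
\begin{align*}
L_{0}&=\{o(x)\mid x\in\{0,1\}^+\}\cup\{o(x)e\mid x\in I\cup J\},\\
L_{dam}&=\{\langle x,y\rangle e\mid x\to y\},\\
L_{trap}&=\{\langle y,y\rangle e0\mid y\in\{0,1\}^+\}.
\end{align*}
Let $G_M$ generate $\overline{L_0\cup L_{dam}\cup L_{trap}}$ and mark $L_{dam}$. Let $S_M$ issue $\Sigma$ after the strings of $o(I)$, and $\Sigma-\{e\}$ otherwise.

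\textbf{Proposition VI.1:} The supervisor $S_M$ is secretly fortified but not resilient. Moreover:
\begin{enumerate}[1)]
\item If $M$ accepts, a finite-state fortified supervisor exists.
\item If $M$ rejects, then for every randomized supervisor and every $\theta\in[0,1)$ there is a finite-state attacker that is damage-reachable with probability greater than $\theta$ and fails to be covert with probability at most $\theta$.
\end{enumerate}

\emph{Proof:} See Appendix F. \done

\subsection{The decidability boundary}

\textbf{Proposition VI.2:} If one of (U1)--(U3) fails, then the existence of a fortified supervisor is decidable. If one exists, a finite-state one can be computed.

\emph{Proof:} See Appendix G. \done

\textbf{Theorem VI.1:} Fix an architecture. Under the observer-based monitor, Problem 1 is undecidable iff (U1), (U2) and (U3) all hold. The same is true if the fortified supervisor need not be finite-state.

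\emph{Proof:} Suppose the three conditions hold. By Proposition VI.1 with $\theta=0$, a decision procedure for either version would separate accepting from rejecting machines, contrary to Fact II.2. The remaining architectures are covered by Proposition VI.2. \done

The smallest undecidable architectures have $\Sigma=\{0,1,e\}$, $\Sigma_o=\{0,1\}$ and $\Sigma_c=\Sigma_{c,a}=\{e\}$. With $\Sigma_{o,a}=\{e\}$, the assumption $\Sigma_{c,a}\subseteq\Sigma_{o,a}$ of \cite{TLS} holds. With $\Sigma_{o,a}=\varnothing$, the attacker observes only the commands.

\textbf{Corollary VI.1:} Under the observer-based monitor, the following questions are undecidable for either of these two architectures.
\begin{enumerate}[1)]
\item Given that the optimal risk is $0$, is it attained?
\item For a fixed $\theta\in[0,1)$, is there a randomized supervisor against which every attacker that is damage-reachable with probability greater than $\theta$ also fails to be covert with probability greater than $\theta$?
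\item Given a plant with damage states and a separate set of task-completion states, is there a resilient nonblocking supervisor?
\end{enumerate}

\emph{Proof:} Items 1) and 2) follow from Proposition VI.1 and Fact II.2. For 3), recall from Appendix F that $K=O\cup o(I)e$. Refine $G_M$ so that the completed tasks are the maximal strings of $K$. A nonblocking supervisor stays within $K$, allows all of $O$ because $0$ and $1$ are uncontrollable, and must allow $e$ after $o(I)$. Conversely, every string of $K$ extends to a maximal one. So the nonblocking supervisors are exactly those in $\Se$. \done

In the model of \cite{LZS}, the alarm is raised by an observable event outside the current command. An attacker counts as covert if damage has occurred whenever the alarm is raised, and a command is transmitted only when it changes.

\textbf{Corollary VI.2:} In the model of \cite{LZS}, the existence of a control equivalent supervisor that is resilient against covert attackers is undecidable. Hence so is the solvability of the unbounded resilient supervisor synthesis problem posed there, which contains it as a special case.

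\emph{Proof:} See Appendix H. \done

\section{Conclusions}

Under the observer-based monitor, three conditions on the event sets determine whether exact fortification against covert actuator attackers is decidable. Fortification with arbitrarily small risk is decidable in every architecture and is 3EXPTIME-complete in general. The limitation of the positive result is that it concerns attackers who accept no probability of detection. We leave open the case where their tolerance is positive but smaller than that of the defender, and the exact complexity of Problem 1 in the decidable architectures.

\appendices

\section{Proof of Theorem V.1}

Suppose $V$ is secretly fortified. A run $r$ with $k$ commands issues them at distinct observations, so $\mu_{V,\rho}([r])\ge\rho|\Gamma|^{-k}>0$. If $\R(A)$ contains an alarmed run, then $A$ is therefore not $\mu_{V,\rho}$-covert. Thus every $\mu_{V,\rho}$-covert attacker is universally covert, and is not damage-reachable against $V$. Since $V$ is drawn with probability at least $1-\rho$, the risk is at most $\rho$.

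Suppose no supervisor is secretly fortified. By Lemma V.1, the open sets $[r]$ with $r\in\D$ cover $\Se$. Choose a finite subcover $[r_1],\dots,[r_m]$. The attackers $A_{r_j}$ have the property in 2). They are $\mu$-covert for every $\mu$, so every $\mu$ has risk $1$. The two alternatives plainly exclude each other.

Finally, assume $\Sigma_{c,a}\subseteq\Sigma_{o,a}$ and put $A(v)=\bigcup_jA_{r_j}(v)$. This attacker allows every $r_j$, so it is damage-reachable against all of $\Se$. Under the assumption, an attackable event $\sigma$ belongs to $A_r(v)$ iff $v\sigma\le P_a(r)$. Suppose $t\in\R(A)$ is alarmed. By Lemma III.1 it contains an attackable event. Let $t'\sigma$ be the prefix that ends with the last one. Then $P_a(t'\sigma)\le P_a(r_j)$ for some $j$, and the same holds for all shorter prefixes. Hence $t\in\R(A_{r_j})$, which contradicts $r_j\in\D$. \done

\section{Proof of Proposition V.1}

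By Lemma III.1, $q_0\notin F$. An attacker cannot block non-attackable symbols. Cutting an alarmed run after its last attackable event therefore shows that $A_r$ is universally covert iff
\begin{itemize}
\item[$(*)$] no run $t\sigma\in\R(A_r)$ with $\sigma\in\Sigma_{c,a}$ leads to a state of $F$.
\end{itemize}
Write $P_a(r)=\delta_1\cdots\delta_k$, $v_i=\delta_1\cdots\delta_i$ and $\alpha_i=A_r(v_i)$ for $0\le i\le k$. At all other views, $A_r$ enables nothing. Put $Y_0=\{q_0\}$ and $Y_{i+1}=\eta(U(Y_i,\alpha_i),\delta_{i+1})$.

If $\delta_{i+1}$ is attackable, it belongs to $\alpha_i$. By induction on $i$, the set $U(Y_i,\alpha_i)$ therefore consists of the states reached by the runs in $\R(A_r)$ with view $v_i$. So $(*)$ holds iff \eqref{eq:test} holds for every pair $(Y_i,\alpha_i)$.

Now let $H_0$ read $r$. Whenever it reads an attackable event after a prefix with view $v_i$, we have $Y=Y_i$ and $\alpha'\subseteq\alpha_i$, with equality at the last such event. Test \eqref{eq:test} becomes stronger as $\alpha'$ grows, and it is vacuous for the empty set. Hence $r$ passes all tests of Step 3 iff $(*)$ holds. \done

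\section{Proof of the lower bound in Theorem V.2}

Fix an alternating one-tape machine $M$ for a 3EXPTIME-complete language, as provided by Fact II.3. We may assume that all its computations halt, that the initial state is not halting, and that every non-halting configuration has two successors, numbered $0$ and $1$. Halting configurations are then made to repeat. For a given input, choose $n\ge1$ polynomial in its length so that, with $\ell=2^n$ and $\kappa=2^\ell$, the input and all computations fit in $\kappa-1$ cells.

\emph{Step 1: a game.} Write a computation as $c_0c_1\cdots=\#C_0\#C_1\cdots$, where $|C_i|=\kappa-1$. Its alphabet $\Omega$ consists of $\#$, the tape symbols, and the pairs of a state and a tape symbol. Attach two bits to each position, giving $d_k=(c_k,i_k,j_k)$. If the head is at position $k$, the successor is selected by $i_k$ in an existential state and by $j_k$ in a universal state. There is a fixed function $\phi$ such that a sequence starting with $\#C_0\#$ is the computation selected by its bits iff
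\begin{equation}\label{eq:local}
c_k=\phi(d_{k-\kappa-1},d_{k-\kappa},d_{k-\kappa+1})
\end{equation}
for all $k>\kappa$.

In each round of the game, Player 1 chooses a letter of $\Lambda_1=\Omega\times\{0,1\}$. Player 2 then chooses a bit, which we regard as a letter of a two-element alphabet $\Lambda_2$. Let $d_k$ be the outcome of round $k\ell+1$. The other rounds are padding. A play of $(k+1)\ell$ rounds is \emph{bad} in two cases:
\begin{itemize}
\item $k=\kappa$ and $c_0\cdots c_\kappa\ne\#C_0\#$, where $C_0$ is the initial configuration;
\item $k>\kappa$, and $c_k$ violates \eqref{eq:local} or contains the rejecting state.
\end{itemize}
No other play is bad. As long as the symbols written are correct, both players know each configuration before it is written. So Player 1 can avoid bad plays forever iff $M$ accepts.

\emph{Step 2: recognizing bad plays.} A \emph{ruler} is a word in
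\[
(\bot^\ell)^+\,\mathrm{bin}(0)\,\mathrm{bin}(1)\cdots\mathrm{bin}(\kappa-1),
\]
where each number has $\ell$ bits, least significant first. Rulers are written in a separate three-letter alphabet $\Lambda_3$. There is exactly one ruler of length $(k+1)\ell$ for each $k\ge\kappa$. We construct a nondeterministic automaton $N$ that reads a play $u$ and a word $m\in\Lambda_3^*$ of the same length in parallel, such that
\begin{equation}\label{eq:N}
N\text{ rejects }(u,m)\iff m\text{ is a ruler and }u\text{ is bad}.
\end{equation}
It is the union of two automata.

The first accepts iff $m$ is not a ruler. Counting modulo $\ell$, it detects a wrong block format, a nonzero first number, or a failure of the last number to be the only all-ones number. It detects an incorrect increment by guessing a bit position and remembering that position and the bit expected there in the next block.

The second is deterministic and, whenever $m$ is a ruler, accepts iff $u$ is not bad. If there is exactly one $\bot$-block, then $k=\kappa$, and it checks that the symbols are $\#$, the input with the initial head, blanks, and $\#$. Otherwise the three arguments in \eqref{eq:local} lie at the last two $\bot$-blocks and the first numbered block. It stores them and examines the final symbol $c_k$.

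The states of $N$ have polynomially many bits. Its transition relation and accepting set are given by Boolean circuits of fan-in two that can be constructed in polynomial time.

\emph{Step 3: certificates.} Encode a transition of $N$ by a block $y\in\{0,1\}^p$, with $p$ polynomial. The block lists the input letter, the source and target states, and the values of all gates of the two circuits, the acceptance circuit being applied to the target. A sequence $y_1\cdots y_t$ with $t\ge1$ is a \emph{certificate} if all gate values are correct, every transition is valid, the first source is initial, consecutive states agree, and the last target is accepting.

Any violation is witnessed by at most three bits in one block or in two consecutive blocks. Hence a nondeterministic automaton $N_{err}$ of polynomial size accepts exactly the strings $j_1y_1\cdots j_ty_t$, with $t\ge1$ and $j_i\in\Lambda_2$, for which $y_1\cdots y_t$ is not a certificate.

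\emph{Step 4: the instance.} The event set is the disjoint union of $\Lambda_1$, $\Lambda_2$, $\Lambda_3$ and $\{0,1,z,z',\tau_0,\tau_1,e,f,g\}$. Put
\begin{align*}
\Sigma_{c,a}&=\{e,f,g\},&\Sigma_c&=\Lambda_1\cup\Sigma_{c,a},\\
\Sigma_o&=\Lambda_2\cup\{0,1,z,z'\},&\Sigma_{o,a}&=\Sigma_c\cup\Lambda_2\cup\Lambda_3.
\end{align*}
This architecture depends only on $M$. Let
\[
O'=(\Lambda_2\cup\{0,1\})^*\cup L_m(N_{err})z.
\]
Take a nondeterministic automaton of polynomial size, with one initial state, that generates $O'$. Precede each of its transitions by a distinct fixed-length word over $\{\tau_0,\tau_1\}$, sharing common prefixes. The result is a deterministic automaton whose language $L_{nom}$ projects onto $O'$.

Let $R=\Lambda_1\Lambda_3\Lambda_20^p$. Let $R'$ consist of the strings $\lambda mjy\in\Lambda_1\Lambda_3\Lambda_2\{0,1\}^p$ in which $y$ lists $((\lambda,j),m)$ as its input letter. The plant generates the prefix closure of
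\[
\tau_0L_{nom}\ \cup\ e\tau_0R^+f\ \cup\ e\tau_0R^*g\Lambda_1z'\ \cup\ e\tau_1(R')^+fz,
\]
and its damage strings are $e\tau_0R^+f\cup e\tau_0R^*g$. It has polynomial size. The supervisor $S$ always issues $\Sigma_{uc}$. Then $K=\overline{\tau_0L_{nom}}$ and $O=O'$. Moreover, $C(\varepsilon)=\{\gamma\in\Gamma\mid e\notin\gamma\}$, and $C(w)=\Gamma$ for all other $w\in O$. The plant string of an alarmed run ends in $fz$ or in a string of $g\Lambda_1z'$.

\emph{Step 5: the set $\D$.} Let $r$ be a damaging run that ends in $g$, with last command $\gamma$. The attacker $A_r$ never enables $f$, and it enables $g$ only at one view, whose last command is $\gamma$. An alarm thus requires some $\lambda\in\gamma\cap\Lambda_1$. Given such a $\lambda$, the run $r\lambda z'\in\R(A_r)$ is alarmed. Therefore $r\in\D$ iff $\gamma\cap\Lambda_1=\varnothing$.

Let $r$ be a damaging run that ends in $f$. It spells a play $u$ and a word $m$. An alarmed run in $\R(A_r)$ must have its plant string in $e\tau_1(R')^+fz$ and the same view before $f$, so it spells the same $u$ and $m$. Conversely, every string in $e\tau_1(R')^+fz$ that spells $u$ and $m$ becomes a run in $\R(A_r)$ when the commands of $r$ are inserted. That run is alarmed iff its blocks form a certificate. Hence $r\in\D$ iff $N$ rejects $(u,m)$. By \eqref{eq:N}, this holds iff $m$ is a ruler and $u$ is bad.

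\emph{Step 6: correctness.} A strategy of Player 1 is a function of the previous moves $j_1,\dots,j_t$ of Player 2. Given a winning strategy, let $V(j_10^p\cdots j_t0^p)=\Sigma_{uc}\cup\{\lambda\}$, where $\lambda$ is the prescribed move, and let $V$ issue $\Sigma_{uc}$ elsewhere. Then $V\in\Se$, and $\R(V)\cap\D=\varnothing$ by Step 5.

Conversely, let $V$ be secretly fortified. Let Player 1 choose a letter of $V(j_10^p\cdots j_t0^p)\cap\Lambda_1$. By induction, the play so far, combined with any $m$, is spelled by a run of $V$ with plant string in $e\tau_0R^*$. Appending $g$ must not give a run in $\D$, so a letter is available. If the play were bad, choosing $m$ to be the ruler and appending $f$ would give a run in $\R(V)\cap\D$. So the strategy wins. By Theorem V.1, the optimal risk is $0$ iff $M$ accepts. \done

\section{Proof of Theorem V.3}

Take a tree automaton for $\mathscr S$ and delete the states with empty language, together with the transitions that use them. Following one branch of the remaining transitions gives a nondeterministic word automaton for the sequences of commands and observations that agree with some $V\in\mathscr S$. Hence the set of runs is effectively regular. Let $\mathcal P$ be a deterministic automaton for it that also tracks the state of the loop model.

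Lemma V.1 holds unchanged. If $q_0\in F$, no attacker is universally covert and $\D=\varnothing$. Otherwise Appendix B applies unchanged, since the only property of the model that it uses is $q_0\notin F$. Thus $\D$ is effectively regular. The statement ``$V\in\mathscr S$ and $\R(V)\cap\D=\varnothing$'' is therefore an MSO sentence, whose satisfiability is decidable by Fact II.1.

If the sentence has no model, every randomized supervisor has risk $1$, as in Appendix A. If $V$ is a model, choose for each run $r$ a supervisor $V_r\in\mathscr S$ with $r\in\R(V_r)$. Give $V$ probability $1-\rho$, and distribute $\rho$ over the countably many $V_r$ with positive weights. Every almost surely covert attacker is then universally covert, so the risk is at most $\rho$. \done

\section{Proof of Lemma VI.1}

Let $T$ be the set of transitions of $M$. Each has a source location and a target location, and it increments a counter, decrements a positive counter, or tests a counter for zero. At most one transition applies in each configuration, and none applies at a halting location.

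A \emph{snapshot} of width $n\ge1$ consists of a word $\pi\in T^*$ with $|\pi|\le n$ and integers $0\le n_k^-\le n_k^+\le n$ for $k=1,2$. Its location is the target of the last letter of $\pi$, or the initial location if $\pi$ is empty. Its counter values are $n_k^+-n_k^-$. If a transition $\tau$ applies to this configuration, the successor snapshot appends $\tau$ to $\pi$. It also increases $n_k^+$ by one if $\tau$ increments counter $k$, and increases $n_k^-$ by one if $\tau$ decrements it. There is no successor if the width would be exceeded.

Encode a snapshot by $n$ cells of $|T|+4$ bits each. In cell $i$, the bit for $\tau\in T$ is $0$ iff the $i$-th letter of $\pi$ exists and equals $\tau$. The bit for $n_k^\pm$ is $0$ iff $i\le n_k^\pm$. Let $\to$ be the successor relation on codes. Let $I$ consist of the all-ones codes, and let $J$ consist of the codes whose location is rejecting.

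A finite automaton reading two words in parallel can check that both are codes, find the last letter of $\pi$, test whether $n_k^+=n_k^-$, and verify the changed bits. So $\to$, $I$ and $J$ are effectively regular.

A step changes one or two ones to zeros, which gives (W1). The last letter of $\pi$ determines how to undo a step, and the codes in $I$ have empty $\pi$, which gives (W2). Our convention on the first step gives (W3). From the initial code of any width, the chain follows the computation of $M$ until it halts or runs out of room. A sufficiently large width gives (W4). If $M$ accepts after $t$ steps, no such chain meets $J$, and all have at most $t$ steps. Then $W$ is the union of the images of $I$ under the first $t+1$ powers of $\to$, starting with the identity. Each image is regular, which gives (W5). \done

\section{Proof of Proposition VI.1}

Every string of $L_{dam}\cup L_{trap}$ starts with $e$ or $1e$, and $S_M$ disables this $e$. Hence $O$ is the prefix closure of the strings $o(x)$, and $K=O\cup o(I)e$. In particular, $K$ contains no damage string. No $o(x)$ is a proper prefix of a string in $O$, so the alarmed runs are exactly those with plant string in $L_{trap}$. Every $V\in\Se$ enables the events along each $o(x)$, enables $e$ after $o(I)$, and disables $e$ after $o(J)$.

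\emph{An attacker for each step.} Let $x\to y$ with $|y|=n$. Define an attacker $A^y$ that always enables the attackable events other than $e$. It enables $e$ in the slots $3(i-1)+y_i$ for $1\le i\le n$. In slot $3n+2$ it enables $e$ iff the current command contains $e$, and in all other slots it disables $e$. It can identify slots by counting commands, and it is finite-state. For every $V\in\Se$:
\begin{enumerate}[(a)]
\item if $e\in V(o(x))$, then $A^y$ is damage-reachable against $V$;
\item if $e\notin V(o(y))$, then $A^y$ is covert against $V$.
\end{enumerate}
For (a), the string $\langle x,y\rangle e$ with the commands of $V$ inserted belongs to $\R(V,A^y)$. For (b), consider an alarmed run in $\R(V,A^y)$, with plant string $\langle y',y'\rangle e0$. Its last $e$ is in slot $3|y'|+2$. The only slot congruent to $2$ modulo $3$ in which $A^y$ may enable $e$ is $3n+2$, so $|y'|=n$. The other slots then force $y'=y$. The last $e$ was enabled, so $e\in V(o(y))$.

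Take $x\in I$ and $x\to y$, using (W3). Then $y\notin I$ by (W2), so (a) and (b) show that $S_M$ is not resilient.

\emph{A trap for each damaging run.} Let $r$ be a damaging run with plant string $\langle x,y\rangle e$. Form a string $\hat r$ by replacing each data event $x_i$ by $y_i$, keeping all commands, and appending $0$. Prefixes of $r$ and $\hat r$ of equal length have the same view, because $0,1\notin\Sigma_{o,a}$. By (W1), every changed or appended symbol is the non-attackable event $0$. Therefore:
\begin{enumerate}
\item[(c)] if $\hat r$ is a run, then it is alarmed, and $r\in\R(A)$ implies $\hat r\in\R(A)$ for every attacker $A$.
\end{enumerate}

Let $r\in\R(S_M)$. All its commands contain $0$ and $1$. All but the last equal $\Sigma-\{e\}$, which $S_M$ also issues at the proper prefixes of $o(y)$. If $x\notin I$, the last command equals $S_M(o(y))$, since $y\notin I$. If $x\in I$, then $y\notin I\cup J$ by (W2) and (W3), so $C(o(y))=\Gamma$. In both cases $\hat r$ is a run. By (c), $S_M$ is secretly fortified.

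\emph{Proof of 1).} Let $V$ issue $\Sigma$ after $o(W)$, and $\Sigma-\{e\}$ otherwise. By (W5), $V$ is finite-state and belongs to $\Se$. If $x\to y$, then $x\in W$ iff $y\in W$, where the backward implication uses (W2). Thus $V$ issues the same commands along $o(x)$ and $o(y)$. For every damaging $r\in\R(V)$ we obtain $\hat r\in\R(V)$. By (c), no damage-reachable attacker is covert against $V$.

\emph{Proof of 2).} By (W4), there is a chain $x^0\to\cdots\to x^k$ with $x^0\in I$ and $x^k\in J$. Let $p_i$ be the probability that $e\in V(o(x^i))$. Then $p_0=1$ and $p_k=0$, so $p_i>\theta\ge p_{i+1}$ for some $i$. Apply (a) and (b) with $x=x^i$ and $y=x^{i+1}$. \done

\section{Proof of Proposition VI.2}

\emph{Case 1: (U1) fails.} We show by induction that every run that is not alarmed has its plant string in $K$. Let $\sigma$ follow $s\in K$ in such a run, and put $w=P_o(s)$. If $\sigma$ is not attackable, then $\sigma\notin Dis(w)$ as in Lemma III.1. Otherwise $\sigma$ is observable and $w\sigma\in O$, so $\sigma\in En(w)$. This set is disjoint from $Dis(w)$ because $S(w)\in C(w)$. In both cases $s\sigma\in K$. Hence $S$ itself is fortified.

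\emph{Case 2: (U2) or (U3) fails.} We first show that $A_r$ knows the supervisor's observation whenever it acts.

\emph{Claim.} If $\sigma\in\Sigma_{c,a}$, $t\sigma\in\R(A_r)$, $r'\sigma\le r$ and $P_a(t)=P_a(r')$, then $P_o(t)=P_o(r')$.

The runs $t$ and $r'$ contain the same commands, say $k+1$ of them. Each is followed by a plant event, so each contains $k$ observable events. The $j$-th of these is the only symbol of $\Sigma_o$ between commands $j$ and $j+1$. Compare it in $t$ and in $r'$. If either of the two events is in $\Sigma_{o,a}$, it appears in the common view, so they agree. Otherwise both are in $\Sigma_h$, and they agree if $|\Sigma_h|\le1$. If $\Sigma_h\subseteq\Sigma_{c,a}$, the event in $t$ was enabled by $A_r$ at a view with $j$ commands. It therefore occurs in $r$ after exactly $j$ commands, and is the $j$-th observable event of $r$. This proves the claim.

For $V\in\Se$, let $F_V$ be the set of pairs $(q,w)$ such that, from state $q$ of $\mathcal P$ with current observation $w$, an alarm state is reachable without attackable events when the commands follow $V$. Define a graph $H_V$ whose vertices pair a state of $H_0$ with an observation $w$. It follows the transitions of $H_0$, appends observable events to $w$, and admits only the command $V(w)$. An attackable transition leaving a vertex with observation $w$ is subject to the test
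\[
(\forall\sigma\in\alpha')(\forall q'\in\eta(U(Y,\alpha'),\sigma))\quad(q',wP_o(\sigma))\notin F_V.
\]

Let $r\in\R(V)$. As in Appendix B, $A_r$ is covert against $V$ iff no run $t\sigma\in\R(V,A_r)$ with $\sigma$ attackable satisfies $(\eta(q_0,t\sigma),P_o(t\sigma))\in F_V$. Now take any $t\sigma\in\R(A_r)$ with $\sigma$ attackable. By the claim, $t$ has the same observation and the same commands as a prefix $r'$ of $r$ with $r'\sigma\le r$ and $P_a(r')=P_a(t)$. Hence $t\sigma\in\R(V)$ automatically. Moreover, all attackable events that $r$ executes at one view are executed at one observation. The argument of Appendix B therefore shows that $r$ labels a path from the initial vertex of $H_V$ iff $A_r$ is covert against $V$. By Lemma V.1, $V$ is resilient iff no marked vertex is reachable in $H_V$.

Both $F_V$ and $H_V$ are defined on finitely many copies of the tree $\Sigma_o^*$, with edges that stay at a node or pass to a child. Reachability along MSO-definable edges of this kind is MSO-definable, by quantifying over one set of nodes for each copy. We apply this first to $F_V$ and then to $H_V$. Membership in $\Se$ is MSO-definable by Lemma III.1. So one can construct an MSO sentence that defines the fortified supervisors, and Fact II.1 completes the proof. \done

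\section{Proof of Corollary VI.2}

Take $\Sigma=\{0,1,e_0,e_1,z\}$, $\Sigma_o=\{0,1,z\}$ and $\Sigma_c=\Sigma_{c,a}=\Sigma_{o,a}=\{e_0,e_1,z\}$. For $x,y\in\{0,1\}^n$, put
\[
s(x,y)=e_{y_1}11x_1\cdots e_{y_n}11x_n\,00.
\]
The plant generates the prefixes of the strings $o(x)$, the strings $o(x)e_0$ with $x\in I\cup J$, the strings $s(y,y)z$, and the strings $s(x,y)z$ with $x\to y$. Only the last kind are damage strings. The given supervisor enables $e_0$ after $o(I)$ and otherwise enables no controllable event. Only $z$ can raise the alarm.

Suppose $M$ accepts. Let $V$ enable $e_0$ after $o(W)$ and otherwise enable no controllable event. It is finite-state and control equivalent. For $x\to y$, it issues the same commands along $o(x)$ and $o(y)$, so the attacker cannot distinguish corresponding prefixes of $s(x,y)$ and $s(y,y)$. An attacker that allows $s(x,y)z$ thus also allows $s(y,y)z$, which raises the alarm without damage. So $V$ is resilient.

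Suppose $M$ rejects, and let $V$ be control equivalent. On a chain from $I$ to $J$ there is a step $x\to y$ with $e_0\in V(o(x))$ and $e_0\notin V(o(y))$. Let the attacker enable $e_{y_1},\dots,e_{y_n}$ in turn, each until it occurs. After that, it enables $z$ exactly while the command in force contains $e_0$. It can do so because it knows the initial command and sees every change. It allows $s(x,y)z$. The only other plant string in which $z$ follows these attacked events is $s(y,y)z$, by (W2), and the attacker blocks it. So $V$ is not resilient, and Fact II.2 gives the result. \done

\end{document}
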